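# Accelerated restart under an aiming condition: unknown growth parameter and nonconvex smooth part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aujol, Dossal, Labarrière and Rondepierre proved that a restarted FISTA minimizes a convex composite function $F=f+h$ with quadratic growth at the rate $\mathcal O(e^{-\frac1{12}\sqrt{\mu/L}\,k})$, without knowing the growth parameter $\mu$. We replace the convexity of $f$ by an aiming condition. This is a single inequality, with a parameter $\gamma\in(0,1]$, between each point and one of its nearest minimizers. Convex problems satisfy it with $\gamma=1$, but it also allows nonconvex and singular sets of minimizers. Assuming that $h$ is convex, that the Lipschitz constant $L$ of $\nabla f$ is known and that $\mu\le L$, we give a restart scheme with rate $\mathcal O(e^{-\frac{\gamma}{4}\sqrt{\mu/L}\,k})$ which knows neither $\mu$ nor $\gamma$. The rate holds almost surely for a randomized version using one gradient per iteration. It holds deterministically for a version using two gradients and logarithmically many function values per iteration. For $L/\mu\ge600$, the exponent is optimal up to an absolute constant among linear span methods.

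**Key-words** FISTA, restart, nonconvex optimization, aiming condition, quasar-convexity, quadratic growth, convergence rate.

## 1 Introduction

Let $F=f+h$, where $f$ has an $L$-Lipschitz gradient and $h$ is convex with a known proximal operator. Write $F^*$ for the minimum of $F$, $X^*$ for its set of minimizers and $d(x)$ for the distance from $x$ to $X^*$. Suppose that $F(x)-F^*\ge\frac\mu2d(x)^2$ for an unknown $\mu\in(0,L]$.

When $f$ is convex, the main theorem of Aujol, Dossal, Labarrière and Rondepierre [3] shows that an adaptive restart of FISTA [6] reaches the rate $\mathcal O(e^{-\frac1{12}\sqrt{\mu/L}\,k})$. Convexity cannot simply be deleted from this theorem: even under a global Polyak–Łojasiewicz inequality, acceleration is impossible in general [22]. We show that it is enough to keep the following consequence of convexity:

$$\langle\nabla f(x),x-p\rangle+h(x)-h(p)\ \ge\ \gamma\,(F(x)-F^*)\quad\text{for some minimizer $p$ nearest to $x$.}\tag{1}$$

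If (1) holds on the domain of $h$ for some $\gamma\in(0,1]$, the best point $r^{(k)}$ recorded by our scheme after $k$ iterations satisfies

$$F(r^{(k)})-F^*=\mathcal O\Big(e^{-\frac\gamma4\sqrt{\frac\mu L}\,k}\Big).\tag{2}$$

This holds almost surely for the randomized version and surely for the deterministic one. Neither $\mu$, $\gamma$ nor $F^*$ is used.

Accelerated methods are known when (1) holds with the same $p$ for every $x$, mainly for $h=0$ or for a convex constraint. Their analysis follows the distance to this fixed minimizer. In (1) the minimizer depends on $x$, possibly in a discontinuous way. Our main tool is a substitute for the squared distance which handles this for an arbitrary closed set $X^*$. To our knowledge, (2) is the first global accelerated rate under (1) and quadratic growth with no assumption on the shape of $X^*$, even for $h=0$ and known parameters.

Section 2 gives the framework and reviews earlier work. Section 3 presents the scheme, its rate and a matching lower bound. All proofs are in Section 4.

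## 2 State of the art

### 2.1 Framework

Throughout the paper, $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The function $f:\mathbb R^N\to\mathbb R$ is differentiable, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}h$. It is not assumed convex. The set $X^*$ is assumed non empty, and it is closed because $F$ is lower semicontinuous. We write

$$\Delta(x)=F(x)-F^*,\qquad x^+=\operatorname{prox}_{h/L}\big(x-\tfrac1L\nabla f(x)\big),\qquad g(x)=x-x^+ .$$

**Definition 1.** *Let $\gamma\in(0,1]$. The function $F=f+h$ satisfies the aiming condition $\mathcal A_\gamma$ if for every $x\in\operatorname{dom}h$ there is $p\in X^*$ with $\|x-p\|=d(x)$ such that (1) holds.*

**Definition 2.** *Let $0<\mu\le L$. The function $F$ satisfies $\mathcal H(\mu,\gamma)$ if it satisfies $\mathcal A_\gamma$ and $\Delta(x)\ge\frac\mu2d(x)^2$ for all $x$. We then set $Q=L/\mu$.*

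If $f$ is convex, then $\mathcal A_1$ holds, so the hypothesis of [3] with $\mu\le L$ implies $\mathcal H(\mu,1)$. For $h=0$, $\mathcal A_\gamma$ is the aiming condition of Liu et al. [16]. If in addition the minimizer is unique, it is quasar-convexity [12]. For a general $h$, the condition depends on the splitting $F=f+h$.

**Example.** On $\mathbb R^2$, let $\Phi(x)=x_2-\frac12\sin x_1$ and $f=\frac12\Phi^2$, and let $h$ be the indicator of the strip $|x_2|\le1$. Then $X^*$ is a sine curve. If $p\in X^*$ is nearest to $x$, then $x-p=t\nabla\Phi(p)$ for some real $t$. The scalar product of any two gradients of $\Phi$ lies in $[\frac34,\frac54]$. Hence $\Phi(x)=tm$ and $\langle\nabla f(x),x-p\rangle=t^2mm'$ with $m,m'\in[\frac34,\frac54]$. This gives $\mathcal H(\frac9{20},1)$.

This function is not quasar-convex with respect to any minimizer, since that would force $X^*$ to be star-shaped. Separable weighted sums of copies of it give examples with arbitrarily large $Q$.

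### 2.2 Literature review

**Convex problems.** When $\mu$ is known, a periodic restart gives the rate $e^{-c\sqrt{\mu/L}\,k}$ with $c=1/e$ [18]. Heavy Ball schemes also give accelerated rates, and [4] treats non unique minimizers by following the projections of the iterates on the convex set $X^*$. When $\mu$ is unknown, adaptive restarts are studied in [8], in [3] with $c=1/12$, and in [1], where $c$ tends to $\log(15)/(4e)\approx0.249$ for large $Q$. The methods of [2, 13, 15] also adapt to the smoothness. All these results use convexity.

**Aiming at a fixed minimizer.** For unconstrained quasar-convex functions, acceleration was first obtained with exact low dimensional searches [9, 19]. Hinder, Sidford and Sohoni [12] use a bisection instead, at the cost of a logarithmic factor, and prove a nearly matching lower bound. Wang and Wibisono [21] remove this factor with the randomized, "continuized" method of Even et al. [7]. Martínez-Rubio [17] handles convex constraints, up to logarithmic factors, through an inexact proximal point method. Hermant [11] studies acceleration for Polyak–Łojasiewicz functions under a related aiming condition.

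**Aiming at the nearest minimizer.** Liu et al. [16] prove non accelerated linear rates under aiming and quadratic growth. Gupta and Wojtowytsch [10] obtain acceleration near curved manifolds of minimizers in continuous time. Their discrete results assume an affine projection and a small negative curvature. Local accelerated rates for smoother functions are proved in [14].

| References | Hypothesis | Term $h$ | Main limitations |
|---|---|---|---|
| [3], [1] | convexity, growth | convex | $f$ must be convex |
| [12], [21] | aiming at a fixed minimizer | $0$ | known parameters |
| [17] | aiming at a fixed minimizer | constraint | logarithmic factors |
| [16] | $\mathcal A_\gamma$, growth | $0$ | not accelerated |
| [10], discrete time | strong form of $\mathcal A_1$ | $0$ | affine projection, curvature bound, known $\mu$ |
| Theorem 1 | $\mathcal A_\gamma$, growth | convex | randomized, or extra values of $f$ |

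Table 1: Hypotheses of the closest results.

Several of our ingredients are borrowed:

- The inner method modifies the accelerated proximal scheme of [5, 20].
- Choosing its coupling coefficient at random comes from [7, 21], and choosing it by bisection comes from [12].
- The restart test eliminates $F^*$ by comparing three values of $F$, as in [3].
- The lower bound combines the hard function of [12] with a geometric scaling, as in [22].

## 3 Contributions

### 3.1 Adaptive restart scheme

The inner method takes a guess $\tilde\gamma$ of $\gamma$.

> **Algorithm 1:** $\mathrm{ACC}(x_0,n,\tilde\gamma)$
>
> **Require:** $x_0\in\operatorname{dom}h$, $n\ge1$, $\tilde\gamma\in(0,1]$. Set $z_0=x_0$, $H_0=h(x_0)$, $\theta_0=1$.
>
> For $k=1,\dots,n$:
>
> 1. Set $\theta_k=\frac2{2+\tilde\gamma k}$ and $\alpha_k=\frac{\theta_k}{1-\tilde\gamma\theta_k}$. Choose $U_k\in[0,1]$ by rule (R) or (D).
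> 2. $y_k=z_{k-1}+U_k(x_{k-1}-z_{k-1})$.
> 3. $z_k=\operatorname{prox}_{h/(L\theta_k)}\big(z_{k-1}-\frac1{L\theta_k}\nabla f(y_k)\big)$.
> 4. $x_k=y_k+\theta_k(z_k-z_{k-1})$.
> 5. $H_k=h(z_{k-1})+U_k(H_{k-1}-h(z_{k-1}))+\theta_k(h(z_k)-h(z_{k-1}))$.
>
> **Return** $x_n$.

**Rule (R).** Take $U_k=V_k^{\alpha_k}$, where $V_k$ is uniform on $[0,1]$ and independent of the past. Step 5 is then needed only in the analysis, and Algorithm 1 uses no function value.

**Rule (D).** For $u\in[0,1]$, let

$$\begin{aligned}\varphi_k(u)&=f\big(z_{k-1}+u(x_{k-1}-z_{k-1})\big)+h(z_{k-1})+u\big(H_{k-1}-h(z_{k-1})\big),\\ \psi_k(u)&=\varphi_k(u)+\alpha_ku\,\varphi_k'(u).\end{aligned}$$

To an interval $[u,u']\subset[0,1]$ associate the number

$$M_k(u,u')=\frac{u'^{\,1/\alpha_k}\varphi_k(u')-u^{1/\alpha_k}\varphi_k(u)}{u'^{\,1/\alpha_k}-u^{1/\alpha_k}}.\tag{3}$$

Start from $[0,1]$ and bisect $\lceil5\log_2(5n)\rceil$ times, each time keeping a half on which $M_k$ is smallest. Let $U_k$ be an endpoint of the last interval at which $\psi_k$ is smallest. An iteration then uses two gradients, one value of $h$ and $\mathcal O(\log(2n))$ values of $f$.

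The restart scheme tries pairs $(n,\tilde\gamma)$ in order of increasing period $n$. It keeps a pair until the observed decrease becomes too slow. The variable $r$ stores the best point found so far. The input $\gamma_0$ is an optional lower bound on $\gamma$, and the choice $\gamma_0=0$ is always allowed.

> **Algorithm 2: Restart scheme**
>
> **Require:** $r_{\rm in}\in\operatorname{dom}h$, $\varepsilon\ge0$, $b\in(1,2]$, an integer $s\ge1$, $\gamma_0\in[0,1]$. Set $r=r_{\rm in}$.
>
> For $m=0,1,2,\dots$, and for each $j\in\{0,\dots,m\}$ with $b^{-j}>\gamma_0/b$, perform the following *trial* $(m,j)$.
>
> Set $r_0=r$. For $i=1,2,\dots$, perform the following *run*:
>
> 1. $w_i=\mathrm{ACC}(r_{i-1},\lceil b^m\rceil,b^{-j})$ and $r_i=w_i^+$.
> 2. If $F(r_i)<F(r)$, set $r=r_i$.
> 3. If $\|g(w_i)\|\le\varepsilon$, stop and **return** $w_i$ and $r$.
> 4. End the trial if $i\ge s$ and
> $$F(w_i)-F(r_i)>e^{-2(i-s)}\big(F(r_0)-F(r_i)\big).\tag{4}$$

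An *iteration* is one pass through the loop of Algorithm 1, or one computation of $w_i^+$. Each iteration uses one proximal step. Under rule (R) it uses one gradient, and $F$ is evaluated twice per run.

The exit condition is that of [3]. The next lemma shows that it still controls the gap without convexity.

**Lemma 1.** *Let $F$ satisfy $\mathcal H(\mu,\gamma)$ and set $\Lambda=\log(16Q/\gamma^2)$. For all $x\in\operatorname{dom}h$,*

$$\frac L2\|g(x)\|^2\le F(x)-F(x^+),\qquad \Delta(x^+)\le e^{\Lambda}\,\frac L2\|g(x)\|^2 .\tag{5}$$

We write $\log_+t=\log\max(1,t)$ and use the convention $1/0=+\infty$.

**Theorem 1.** *Let $F$ satisfy $\mathcal H(\mu,\gamma)$, and run Algorithm 2 with $\varepsilon>0$ and $\gamma_0\le\gamma$. Set*

$$n_\star=\frac{5.75\,b^2}{\gamma}\sqrt{\frac L\mu}+2,\qquad \ell=\log_+\frac{2\Delta(r_{\rm in})}{L\varepsilon^2},\qquad J=1+\Big\lceil\log_b\min\Big(n_\star,\frac1{\gamma_0}\Big)\Big\rceil .$$

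*With probability at least $1-e^{-2s}$ under rule (R), and surely under rule (D), the algorithm uses only periods $n\le n_\star$ and returns a point $w$ with $\|g(w)\|\le\varepsilon$ after at most*

$$\frac{n_\star}2\left(\ell+\frac{3bJ}{b-1}\big(2s+2+\min(\ell,\Lambda)\big)\right)\tag{6}$$

*iterations.*

**Corollary 1.** *Let $F$ satisfy $\mathcal H(\mu,\gamma)$. For $t=1,2,\dots$, call Algorithm 2 from the best point found so far, with $\varepsilon=0$, $b=1.02$, $s=t$ and $\gamma_0=0$, and interrupt it after $t^2$ iterations. Let $r^{(k)}$ be the best point recorded after $k$ iterations in total. Then*

$$F(r^{(k)})-F^*=\mathcal O\Big(e^{-\frac\gamma4\sqrt{\frac\mu L}\,k}\Big),$$

*almost surely (with a random implicit constant) under rule (R), and surely under rule (D).*

For $b=1.02$, the coefficient of $\ell$ in (6) as $\varepsilon\to0$ is less than $4\gamma^{-1}\sqrt{L/\mu}$. The corresponding coefficient in [3, Theorem 1] is about $11.5\sqrt{L/\mu}$, for convex $f$.

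The second term of (6) stays bounded as $\varepsilon\to0$, but it is larger than the additive term of [3]. For fixed $b$ and $s$, it is $\mathcal O(\gamma^{-1}\sqrt Q\log^2(2Q/\gamma))$ when $\gamma_0=0$. When $\gamma_0=\gamma=1$, we have $J=1$ and the whole bound is $\mathcal O(\sqrt Q\,(1+\ell))$ for every $\varepsilon$, as in [3]. The results are theoretical, and we report no numerical experiments.

**Remark 1.** If $f$ is convex, one may take $U_k=1/(1+\alpha_k)$. Theorem 1 and Corollary 1 then hold surely, with the cost per iteration of rule (R). This is proved at the end of Section 4.4.

### 3.2 Structure of the algorithm

The restart analysis rests on the following form of the FISTA estimate.

**Proposition 1.** *The points $x_k,y_k,z_k$ of Algorithm 1 belong to $\operatorname{dom}h$ for any $\tilde\gamma\in(0,1]$ and any $U_k\in[0,1]$. Suppose moreover that $F$ satisfies $\mathcal A_\gamma$ and that $\tilde\gamma\le\gamma$.*

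*(i) Under rule (R),*

$$\mathbb E\,\Delta(x_n)\le\frac{4\Delta(x_0)+2L\,d(x_0)^2}{(2+\tilde\gamma n)^2}.\tag{7}$$

*(ii) If $F$ satisfies $\mathcal H(\mu,\gamma)$ and $\tilde\gamma n\ge5.75\sqrt Q$, then $\mathbb E\,\Delta(x_n)\le e^{-2}\Delta(x_0)$ under rule (R), and $\Delta(x_n)\le e^{-2}\Delta(x_0)$ under rule (D).*

Claim (i) needs no growth condition. The usual proofs of such estimates use the term $\frac12\|z_k-p\|^2$ for a fixed minimizer $p$. We replace it by

$$\Psi_\theta(a,z)=\min_{p\in X^*}\Big\{\frac12\|z-p\|^2+\frac{1-\theta}{2\theta}\big(\|a-p\|^2-d(a)^2\big)\Big\},\qquad\theta\in(0,1].\tag{8}$$

This quantity is nonnegative, and it equals $\frac12\|z-p\|^2$ when $X^*=\{p\}$. The next lemma uses only that $X^*$ is closed and non empty.

**Lemma 2.** *Let $a,z\in\mathbb R^N$ and $\theta,\theta'\in(0,1]$.*

*(i) If $p\in X^*$ is nearest to $(1-\theta)a+\theta z$, then $\Psi_\theta(a,z)\ge\frac12\|z-p\|^2$, and for every $z'$,*

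$$\Psi_\theta(a,z')-\Psi_\theta(a,z)\le\tfrac12\|z'-p\|^2-\tfrac12\|z-p\|^2 .$$

*(ii) If $c\in[0,1]$ and $c(1-\theta')\le1-\theta$, then $\Psi_{\theta'}(z+c(a-z),z)\le\Psi_\theta(a,z)$.*

Claim (i) lets us analyse a proximal step with the minimizer supplied by $\mathcal A_\gamma$ at the query point. Claim (ii) shows that moving to the next query point does not increase $\Psi$, even if the nearest minimizer jumps.

The test (4) has two properties. First, it is unlikely to reject suitable parameters.

**Lemma 3.** *Let $F$ satisfy $\mathcal H(\mu,\gamma)$. Consider a trial $(m,j)$ with $b^{-j}\le\gamma$ and $b^{m-j}\ge5.75\sqrt Q$. Under rule (R), conditionally on the history before this trial, the probability that (4) ends it is at most $e^{-2s}$. Under rule (D), (4) never ends it.*

Second, a long trial makes progress whatever its parameters are. For $\varepsilon>0$, let $\lambda(x)=\log_+\frac{2\Delta(x)}{L\varepsilon^2}$.

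**Lemma 4.** *Let $F$ satisfy $\mathcal H(\mu,\gamma)$ and let $\varepsilon>0$. Every trial consists of a finite number $I$ of runs. If $r_0$ and $r'$ are the values of $r$ before and after the trial, then*

$$2I\le\lambda(r_0)-\lambda(r')+2s+2+\min(\ell,\Lambda).\tag{9}$$

### 3.3 Optimality of the rate

Let $h=0$. A *linear span method* is a method whose gradient query points and output lie in $x_0$ plus the span of the gradients already computed. It may be randomized, use function values and know all the parameters. Both versions of Algorithm 2 are of this type.

**Proposition 2.** *Let $\gamma\in(0,1]$, $L/\mu\ge600$ and $k\ge0$. There are a dimension $N$ and a function $F=f$ satisfying $\mathcal H(\mu,\gamma)$ such that the output $x$ of any linear span method started at $0$ and using $k$ gradients satisfies*

$$F(x)-F^*\ge\frac\mu4\Big(1-24\gamma\sqrt{\frac\mu L}\Big)^kd(0)^2 .$$

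The order $\gamma\sqrt{\mu/L}$ of the exponent therefore cannot be improved by such methods with bounds independent of the dimension.

## 4 Proofs

### 4.1 Sketch of proof

1. Lemma 2 gives a Lyapunov function for Algorithm 1. Its increase at step $k$ is at most a multiple of $\psi_k(U_k)-\varphi_k(1)$.
2. This difference has mean zero under rule (R), and is bounded above by a negligible quantity under rule (D). This gives Proposition 1.
3. By Lemma 3, Algorithm 2 does not go beyond a period of order $\gamma^{-1}\sqrt Q$.
4. The bounds of Lemma 4 telescope over the trials, which gives Theorem 1.

### 4.2 Proof of Theorem 1

Let $j_\star$ be the smallest integer $j\ge0$ with $b^{-j}\le\gamma$. Then $b^{-j_\star}>\gamma/b\ge\gamma_0/b$. Let $m_\star$ be the smallest integer with $b^{m_\star-j_\star}\ge5.75\sqrt Q$. Then $m_\star\ge j_\star$, so $(m_\star,j_\star)$ is among the trials of Algorithm 2. Moreover,

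$$b^{m_\star}+2\le5.75\sqrt Q\,b^{j_\star+1}+2\le n_\star .$$

By Lemma 3, no trial after $(m_\star,j_\star)$ is started, with probability at least $1-e^{-2s}$ under rule (R) and surely under rule (D). We work on this event. Every trial is finite by Lemma 4, so the algorithm stops through its exit condition.

For $m\le m_\star$, a run of a trial $(m,j)$ costs $\lceil b^m\rceil+1\le\min(n_\star,3b^m)$ iterations. The number of trials with a given $m$ is at most

$$\min\big(m_\star+1,\ 1+\lceil\log_b(1/\gamma_0)\rceil\big)\le J .$$

The differences $\lambda(r_0)-\lambda(r')$ in (9) are nonnegative, and their sum over all trials is at most $\lambda(r_{\rm in})=\ell$. The total number of iterations is thus at most

$$\frac{n_\star}2\,\ell+\frac J2\big(2s+2+\min(\ell,\Lambda)\big)\sum_{m=0}^{m_\star}3b^m .$$

The last sum is at most $3bn_\star/(b-1)$, which gives (6). □

### 4.3 Proof of Corollary 1

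Let $B_t=\frac{3bJ}{b-1}(2t+2+\Lambda)$, and let $t$ be large enough that $2t^2/n_\star\ge B_t$. Condition on the history before the $t$-th call, and let $r$ be its starting point. If $\Delta(r)=0$ there is nothing to prove. Otherwise define $\varepsilon>0$ by

$$\log\frac{2\Delta(r)}{L\varepsilon^2}=\frac{2t^2}{n_\star}-B_t .$$

Consider the execution of Algorithm 2 with this $\varepsilon$ and the same random draws. It coincides with the actual call until one of them stops. By Theorem 1, it stops within $t^2$ iterations, except with probability at most $e^{-2t}$. In that case Lemma 1 shows that the best point $r'$ at the end of the call satisfies

$$\Delta(r')\le e^\Lambda\frac L2\varepsilon^2=\exp\Big(\Lambda+B_t-\frac{2t^2}{n_\star}\Big)\Delta(r).\tag{10}$$

By the Borel–Cantelli lemma, (10) holds almost surely for all large $t$. Under rule (D) it holds surely for all large $t$.

The recorded value of $F$ never increases. Unless a minimizer is found, the first $t$ calls use $\sum_{i\le t}i^2\sim t^3/3$ iterations, while $\sum_{i\le t}(\Lambda+B_i)=\mathcal O(t^2)$. Therefore

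$$\log\Delta(r^{(k)})\le-\frac{2k}{n_\star}+\mathcal O(k^{2/3}).$$

For $b=1.02$ we have $n_\star\le(5.75\,b^2+2)\sqrt Q/\gamma<7.99\sqrt Q/\gamma$. Hence $2/n_\star>\frac\gamma4\sqrt{\mu/L}$, and the claim follows. □

### 4.4 Proof of Proposition 1

**Lifting and feasibility.** Put $\mathbf z_k=(z_k,h(z_k))$, $\mathbf x_k=(x_k,H_k)$ and $\mathbf y_k=\mathbf z_{k-1}+U_k(\mathbf x_{k-1}-\mathbf z_{k-1})$ in $\mathbb R^{N+1}$. Define $\mathbf a_0=\mathbf z_0$ and

$$\mathbf a_k=\mathbf z_{k-1}+c_k(\mathbf a_{k-1}-\mathbf z_{k-1}),\qquad c_k=U_k\frac{1-\theta_{k-1}}{1-\theta_k}.$$

Since $(\theta_k)$ decreases, $c_k\in[0,1]$. We claim that

$$\mathbf y_k=(1-\theta_k)\mathbf a_k+\theta_k\mathbf z_{k-1},\qquad\mathbf x_k=(1-\theta_k)\mathbf a_k+\theta_k\mathbf z_k .\tag{11}$$

The second identity holds for $k=0$. If it holds at $k-1$, then

$$\mathbf y_k-\mathbf z_{k-1}=U_k(1-\theta_{k-1})(\mathbf a_{k-1}-\mathbf z_{k-1})=(1-\theta_k)(\mathbf a_k-\mathbf z_{k-1}).$$

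This is the first identity at $k$. Steps 4 and 5 then give the second.

The points $\mathbf z_k$ belong to the epigraph of $h$, which is convex. So do $\mathbf a_k$, $\mathbf y_k$ and $\mathbf x_k$, by induction. This proves the first assertion. It also shows that $\hat\Delta(x,H):=f(x)+H-F^*$ satisfies $\hat\Delta(\mathbf x_k)\ge\Delta(x_k)\ge0$.

**One iteration.** Let $a_k\in\mathbb R^N$ be the first component of $\mathbf a_k$, and set

$$P_k=\Psi_{\theta_k}(a_k,z_k),\qquad\mathcal E_k=\frac{\hat\Delta(\mathbf x_k)}{\theta_k^2}+LP_k .$$

Thus $\mathcal E_0=\Delta(x_0)+\frac L2d(x_0)^2$.

Fix $k\ge1$ and write $\theta=\theta_k$. Let $p$ be a minimizer given by $\mathcal A_\gamma$ at $y_k$, and put $\mathbf p=(p,h(p))$ and $G=(\nabla f(y_k),1)$. Lemma 2(ii) gives $\Psi_\theta(a_k,z_{k-1})\le P_{k-1}$. By (11), Lemma 2(i) applies to $(a_k,z_{k-1})$ with this $p$. Hence

$$\begin{aligned}P_k-P_{k-1}&\le\tfrac12\|z_k-p\|^2-\tfrac12\|z_{k-1}-p\|^2\\&\le\frac1{L\theta}\langle G,\mathbf p-\mathbf z_k\rangle-\tfrac12\|z_k-z_{k-1}\|^2 .\end{aligned}\tag{12}$$

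The second inequality holds because $z_k$ minimizes the $1$-strongly convex function

$$u\mapsto\frac1{L\theta}\big(\langle\nabla f(y_k),u\rangle+h(u)\big)+\frac12\|u-z_{k-1}\|^2 .$$

Since $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}h$,

$$\hat\Delta(\mathbf x_k)\le\hat\Delta(\mathbf y_k)+\theta\langle G,\mathbf z_k-\mathbf z_{k-1}\rangle+\frac{L\theta^2}2\|z_k-z_{k-1}\|^2 .\tag{13}$$

Write $\mathbf y_k=(y_k,h(y_k)+\delta)$ with $\delta\ge0$. By (1) and $\tilde\gamma\le\gamma\le1$,

$$\langle G,\mathbf y_k-\mathbf p\rangle\ge\gamma\Delta(y_k)+\delta\ge\tilde\gamma\,\hat\Delta(\mathbf y_k).\tag{14}$$

Add $L\theta^2$ times (12) to (13), and use (14):

$$\begin{aligned}\hat\Delta(\mathbf x_k)+L\theta^2(P_k-P_{k-1})&\le(1-\tilde\gamma\theta)\hat\Delta(\mathbf y_k)+\theta\langle G,\mathbf y_k-\mathbf z_{k-1}\rangle\\&=(1-\tilde\gamma\theta)\big(\psi_k(U_k)-F^*\big).\end{aligned}$$

Let $A_k=(1-\tilde\gamma\theta_k)/\theta_k^2$. Then $0<A_k\le(\theta_k^{-1}-\tilde\gamma/2)^2=\theta_{k-1}^{-2}$. Since $\varphi_k(1)-F^*=\hat\Delta(\mathbf x_{k-1})\ge0$, we obtain, for any choice of $U_k$,

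$$\mathcal E_k\le\mathcal E_{k-1}+A_k\big(\psi_k(U_k)-\varphi_k(1)\big).\tag{15}$$

Let $\nu_k$ be the probability measure on $[0,1]$ with distribution function $u^{1/\alpha_k}$. For $u>0$,

$$\frac{d}{du}\big(u^{1/\alpha_k}\varphi_k(u)\big)=\psi_k(u)\,\frac d{du}u^{1/\alpha_k}.$$

Hence $M_k(u,u')$ in (3) is the $\nu_k$-average of $\psi_k$ over $[u,u']$. In particular,

$$\int\psi_k\,d\nu_k=M_k(0,1)=\varphi_k(1).\tag{16}$$

**Rule (R).** Conditionally on the past, $U_k$ has law $\nu_k$. By (15) and (16), $\mathbb E\,\mathcal E_n\le\mathcal E_0$. As $\Delta(x_n)\le\theta_n^2\mathcal E_n$, this proves (7).

Under the assumptions of (ii), $\mathcal E_0\le(1+Q)\Delta(x_0)$. Since $Q\ge1$, we also have

$$(2+\tilde\gamma n)^2\ge27+33Q\ge30(1+Q)\ge4.04\,e^2(1+Q).$$

Therefore

$$1.01\,\theta_n^2\,\mathcal E_0\le e^{-2}\Delta(x_0),\tag{17}$$

which proves (ii) under rule (R).

**Rule (D).** By (17), it suffices to show that $\mathcal E_n\le1.01\,\mathcal E_0$. The average of $\psi_k$ does not increase during the bisection. The last interval $[u,u']$ thus satisfies $M_k(u,u')\le\varphi_k(1)$, and its length is $\eta\le(5n)^{-5}$.

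The derivative $\varphi_k'$ is $K$-Lipschitz with $K=L\|x_{k-1}-z_{k-1}\|^2$, and $\alpha_k\le2$. Replace $\varphi_k$ by its tangent at $u$ in the definition of $\psi_k$. This gives an affine function which differs from $\psi_k$ by at most $\frac12K\eta^2+2K\eta\le3K\eta$ on $[u,u']$. At one of the two endpoints, an affine function is at most its average. It follows that

$$\psi_k(U_k)\le\varphi_k(1)+6K\eta .$$

Let $p'\in X^*$ be nearest to $x_{k-1}$. By (11), Lemma 2(i) and quadratic growth,

$$K\le2L\|z_{k-1}-p'\|^2+2L\,d(x_{k-1})^2\le4LP_{k-1}+4Q\hat\Delta(\mathbf x_{k-1})\le4Q\,\mathcal E_{k-1}.$$

We have $Q\le n^2$ and $A_k\le\theta_{k-1}^{-2}\le n^2$. So (15) gives $\mathcal E_k\le(1+24n^4\eta)\mathcal E_{k-1}$. Hence $\mathcal E_n\le e^{24/3125}\mathcal E_0\le1.01\,\mathcal E_0$. □

*Proof of Remark 1.* If $f$ is convex, so is $\varphi_k$. For $U_k=1/(1+\alpha_k)$ we have $\alpha_kU_k=1-U_k$, hence $\psi_k(U_k)\le\varphi_k(1)$. By (15) and (17), the deterministic conclusion of Proposition 1(ii) holds. This is the only property of rule (D) used in the other proofs. □

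### 4.5 Proof of Lemma 1

The point $x^+$ minimizes the $L$-strongly convex function

$$m(u)=f(x)+\langle\nabla f(x),u-x\rangle+\frac L2\|u-x\|^2+h(u),$$

and $m\ge F$. Thus $F(x)=m(x)\ge F(x^+)+\frac L2\|g(x)\|^2$.

Optimality also gives $v:=Lg(x)-\nabla f(x)\in\partial h(x^+)$, and $\|\nabla f(x^+)+v\|\le2L\|g(x)\|$. Apply $\mathcal A_\gamma$ at $x^+$, then the convexity of $h$, then quadratic growth:

$$\gamma\Delta(x^+)\le\langle\nabla f(x^+)+v,x^+-p\rangle\le2L\|g(x)\|\sqrt{2\Delta(x^+)/\mu}.$$

Hence $\Delta(x^+)\le8L^2\|g(x)\|^2/(\gamma^2\mu)$, which is the second inequality of (5). □

### 4.6 Proof of Lemma 2

Let $v=a-z$. For $t\ge0$ define

$$\omega(t)=\min_{p\in X^*}\Big\{\frac12\|z-p\|^2+t\langle v,z-p\rangle\Big\}=\frac12d(z+tv)^2-\frac{t^2}2\|v\|^2 .$$

This function is finite, and it is concave as a minimum of affine functions. The minimum is attained exactly at the points of $X^*$ nearest to $z+tv$.

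Expanding $\|a-p\|^2=\|z-p+v\|^2$ shows that the expression in braces in (8) equals

$$\frac1\theta\Big(\frac12\|z-p\|^2+(1-\theta)\langle v,z-p\rangle-(1-\theta)\,\omega(1)\Big).\tag{18}$$

(i) By (18), the minimum in (8) is attained at any $p$ nearest to $z+(1-\theta)v=(1-\theta)a+\theta z$. The first claim follows from $\|a-p\|\ge d(a)$. The second follows by using the same $p$ in the definition of $\Psi_\theta(a,z')$.

(ii) For $0\le t_1<t_2$, let $\varsigma(t_1,t_2)$ be the slope of the chord of $\omega$ between $t_1$ and $t_2$. The line through this chord takes at $0$ the value

$$T(t_1,t_2)=\omega(t_1)-t_1\,\varsigma(t_1,t_2)=\omega(t_2)-t_2\,\varsigma(t_1,t_2).$$

By concavity, $\varsigma$ is nonincreasing in each variable. The first expression shows that $T$ is nondecreasing in $t_2$, and the second shows that it is nondecreasing in $t_1$.

By (18), $\Psi_\theta(a,z)=T(1-\theta,1)$. Replacing $v$ by $cv$ replaces $\omega(t)$ by $\omega(ct)$. For $c>0$ we therefore get

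$$\Psi_{\theta'}(z+cv,z)=T\big(c(1-\theta'),c\big)\le T\big(c(1-\theta'),1\big)\le T(1-\theta,1).$$

For $c=0$, the left side equals $\omega(0)=T(0,1)\le T(1-\theta,1)$. □

### 4.7 Proof of Lemma 3

Condition on the history before the trial. Set $w_0=r_0$, and continue the runs indefinitely for the purpose of the proof. Lemma 1 gives $\Delta(r_i)\le\Delta(w_i)$.

By Proposition 1(ii), $e^{2i}\Delta(w_i)$ is a nonnegative supermartingale under rule (R), and a nonincreasing sequence under rule (D). The maximal inequality for nonnegative supermartingales shows that

$$\Delta(w_i)\le e^{-2(i-s)}\Delta(r_0)\quad\text{for all }i,$$

with probability at least $1-e^{-2s}$ under rule (R). The same holds surely under rule (D). On this event, for $i\ge s$ we have $e^{-2(i-s)}\le1$, so

$$F(w_i)-F(r_i)=\Delta(w_i)-\Delta(r_i)\le e^{-2(i-s)}\big(\Delta(r_0)-\Delta(r_i)\big).$$

Thus (4) never ends the trial. □

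### 4.8 Proof of Lemma 4

Suppose that a run $i\ge s$ neither stops the algorithm nor ends the trial. By Lemma 1 and the failure of (4),

$$\frac L2\varepsilon^2<\frac L2\|g(w_i)\|^2\le F(w_i)-F(r_i)\le e^{-2(i-s)}\Delta(r_0).\tag{19}$$

Hence $2(i-s)\le\lambda(r_0)$, and the trial is finite.

Note that $\lambda(r')\le\lambda(r_0)\le\ell$. If $I\le s+1$, then (9) is immediate. Otherwise (19) holds for $i=I-1$, and

$$2(i-s)\le\lambda(r_0)\le\lambda(r_0)-\lambda(r')+\ell .$$

It remains to prove the same bound with $\Lambda$ in place of $\ell$. This is clear if $\lambda(r')=0$. If $\lambda(r')>0$, then (5) and (19) give

$$\Delta(r')\le\Delta(r_i)\le e^{\Lambda-2(i-s)}\Delta(r_0).$$

Taking logarithms yields $2(i-s)\le\lambda(r_0)-\lambda(r')+\Lambda$. □

### 4.9 Proof of Proposition 2

After scaling $f$, we may assume $L=5$. Set $\sigma=3\mu\le1$, and define $q\in(0,1)$ by $q^2=1-24\gamma\sqrt{\mu/L}$. Then $1-q^2\ge6\gamma\sqrt\sigma$.

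Define $\Upsilon:\mathbb R\to\mathbb R$ by $\Upsilon(0)=0$, $\Upsilon'(u)=u$ for $u\le\frac12$, and $\Upsilon'(u)=|u-1|$ for $u\ge\frac12$. It equals $\frac12u^2$ on $(-\infty,\frac12]$, $\frac14-\frac12(1-u)^2$ on $[\frac12,1]$, and $\frac14+\frac12(u-1)^2$ on $[1,\infty)$. These formulas give the following properties:

- $\Upsilon'$ is $1$-Lipschitz and $\Upsilon'(1)=0$.
- $\Upsilon(u)\ge u^2/6$ and $u\Upsilon'(u)\ge0$ for all $u$.
- $\Upsilon\le\frac38$ on $(\frac12,\frac32)$, and $2\Upsilon(u)\le u\Upsilon'(u)$ outside this interval.

For $x=(x^1,\dots,x^N)$, put $u_0=0$ and $u_i=1-x^i/q^i$. Define

$$f(x)=\sum_{i=1}^Nq^{2i}\Big(\frac12(u_i-u_{i-1})^2+\sigma\Upsilon(u_i)\Big).$$

**Smoothness and growth.** With the convention $x^0=1$, we have $q^i(u_i-u_{i-1})=qx^{i-1}-x^i$. So $\nabla f$ is Lipschitz with constant at most $4+\sigma\le5$. The function $f$ vanishes at $p=(q,\dots,q^N)$, and

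$$f(x)\ge\frac\sigma6\|x-p\|^2=\frac\mu2\|x-p\|^2 .$$

**Aiming.** We have

$$S:=\langle\nabla f(x),x-p\rangle=\sum_{i=1}^Nq^{2i}\big((u_i-u_{i-1})^2+\sigma u_i\Upsilon'(u_i)\big),$$

and all the terms are nonnegative. If every $u_i\le\frac12$, then $f(x)=S/2$. Otherwise let $i_0$ be the first index with $u_{i_0}>\frac12$. The last property of $\Upsilon$ gives

$$f(x)\le\frac S2+\frac{3\sigma}8\,\frac{q^{2i_0}}{1-q^2}.$$

Since $u_i\Upsilon'(u_i)=u_i^2$ for $i<i_0$,

$$\begin{aligned}\frac14<u_{i_0}^2&=\sum_{i=1}^{i_0}\big((u_i-u_{i-1})^2+2u_{i-1}(u_i-u_{i-1})\big)\\&\le\frac2{\sqrt\sigma}\sum_{i=1}^{i_0}\big((u_i-u_{i-1})^2+\sigma u_{i-1}^2\big)\le\frac{2S}{\sqrt\sigma\,q^{2i_0}} .\end{aligned}$$

Combining the two bounds,

$$f(x)\le\frac S2+\frac{3\sqrt\sigma}{1-q^2}\,S\le\frac S2+\frac S{2\gamma}\le\frac S\gamma .$$

Hence $\mathcal H(\mu,\gamma)$ holds.

**Lower bound.** If $x^i=0$ for all $i>j$, then $\partial_if(x)=0$ for all $i>j+1$, because $\Upsilon'(1)=0$. By induction, the output $x$ of a linear span method using $k$ gradients has $x^i=0$ for all $i>k$. For $N$ large enough,

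$$\|x-p\|^2\ge\sum_{i=k+1}^Nq^{2i}\ge\frac12q^{2k}\|p\|^2 .$$

Quadratic growth gives the result. □
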